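# Online model revision with worst-case regret bounds and risk guarantees at every time point for bounded mixable losses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Objective:** Regret bounds for online model revision concern the average loss over a period, and say little about the model in use today. We ask whether one procedure can keep worst-case regret bounds while also controlling the risk of every model it deploys, even after arbitrary distribution shifts.

**Materials and Methods:** We introduce AnchorBLR, which combines tempered Bayesian updating with a validated fallback model. It applies to bounded mixable losses, such as the Brier score and the truncated log loss. The horizon $T$ and failure probability $\delta$ are given in advance.

**Results:** On every interval of every data sequence, the regret against a comparator $Q$ is $O(\mathrm{KL}+\log(T/\delta))$, where $\mathrm{KL}$ is the divergence of $Q$ from the prior. With probability $1-\delta$, at all times simultaneously, the deployed model has excess risk
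$$O\big((\mathrm{KL}+\log(T/\delta))/n+h\big)$$
on every population within squared Hellinger distance $h$ of each of the last $n$ data distributions. Earlier data may be adversarial, $n$ and $h$ are unknown, and no model is assumed correct. On an IID stream, with the same probability, no deployed model is worse than the locked model by more than a term polynomially small in $T$. For logistic revision with bounded features, the bounds carry an extra factor $\log T$, and the Type I bounds are free of the dimension. Exact Bayesian logistic regression fails the pointwise guarantee even on IID data.

**Discussion:** The study is theoretical. The constants are large, and we give no efficient implementation in high dimensions.

**Conclusions:** For bounded mixable losses, logarithmic worst-case regret is compatible with fast-rate recovery of the deployed model after any history.

## BACKGROUND

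Clinical prediction models lose accuracy as patients and practice change. Feng et al. [1] proposed revising them online by Bayesian logistic regression (BLR) and a Markov variant (MarBLR). They bounded the Type I regret, measured against the locked model, and the Type II regret, measured against the best sequence of revisions. They also cautioned that these bounds are averages, so the model deployed at a given time may be worse than the locked one. Later work suggests external monitoring to cover this gap [2]. The gap matters because each patient is scored by the model deployed on that day.

Two literatures each address half of the problem. Game-theoretic methods obtain logarithmic regret for mixable losses [3–5], also against comparators that change over time [6–8]. To turn regret into a guarantee for one model, one usually averages the iterates over an independent and identically distributed (IID) sample. The plain average is suboptimal with constant probability [9], which van der Hoeven et al. [10] repair by learning with midpoint predictions. The batch method of Q-aggregation attains optimal deviation bounds [11,12]. These risk bounds require a sample known to be IID.

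Methods for drifting data instead select a recent window of size $n$ and bound the current risk, generally at the slow rate $n^{-1/2}$ [13–15]. The fast rate in [14] is for squared loss without covariate shift, and it multiplies the approximation error by a constant. Other fast rates concern windowed or weighted risk minimization under additional conditions on the risk [16,17]. These methods are not designed for logarithmic regret on arbitrary sequences.

The two halves do not combine in an obvious way. Aggregating one method of each kind gives only another bound on the average. Switching permanently to a worst-case method at the first sign of trouble gives up the pointwise guarantee afterwards. Switching back and forth costs regret at every switch, and an adversary can force many switches. To our knowledge, no earlier procedure has both logarithmic worst-case regret and fast pointwise rates after an arbitrary history.

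## OBJECTIVE

We construct such a procedure. Its guarantee is a pointwise counterpart of the variational bound behind the analysis in [1]: at every time, it competes with each comparator at a price set by that comparator's divergence from the prior. We also show that BLR does not have this property.

## MATERIALS AND METHODS

**A Framework for Evaluating Each Deployed Model**

At times $t=1,\dots,T$, with $T\ge2$, the reviser deploys a prediction rule $p_t$ and then receives a labeled observation $\omega_t$. Let $P_t$ be the conditional law of $\omega_t$ given the past. It may depend on all earlier data and deployments, and it may be a point mass.

Let $\Theta$ be a family of prediction rules containing the locked model $\theta_{\rm init}$. Our one assumption is that the loss $\ell$ is bounded and mixable.

**Assumption A.** For some $A>0$, we have $0\le\ell(\theta,\omega)\le A$. Every distribution $f$ on $\Theta$ determines a prediction rule, equal to $\theta$ when $f$ is the point mass at $\theta$, with
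$$\ell(f,\omega)\le A\lambda_f(\omega),\qquad \lambda_f(\omega):=-\log\int e^{-\ell(\theta,\omega)/A}f(d\theta)\in[0,1].\tag{1}$$

Predicting the mean probability under $f$ satisfies (1) for the Brier score with $A=2$. It satisfies (1) for the log loss with $A=2\log T$ if probabilities are truncated to $[T^{-2},1-T^{-2}]$.

The user supplies priors $\pi_0,\pi_1,\dots$ on $\Theta$, with $\pi_0(\{\theta_{\rm init}\})\ge1/2$. They may all be equal, or $\pi_v$ may depend on the data up to time $v$. The complexity at time $v$ of a distribution $Q$ on $\Theta$ is
$$\mathcal C_v(Q)=\min_{u\le v}\mathrm{KL}(Q\|\pi_u).$$

The risk on a population $P$ is $\mathcal R_P(f)=\mathrm E_P\,\ell(f,\omega)$. We call $\mathcal R_P(p_t)-\mathcal R_P(\theta_{\rm init})$ the *pointwise Type I regret*. Replacing $\theta_{\rm init}$ by another comparator gives the *pointwise Type II regret*. The main case is $P=P_t$.

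No reviser can anticipate a shift, so a pointwise bound must depend on how much recent data resemble $P$. Fix $\delta\in(0,1)$, and put
$$\Lambda=4\log(4T/\delta),\qquad H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2 .$$
For $h\ge0$, an interval $I$ of times is *$(P,h)$-stable* if
$$\sum_{i\in I}\big(H^2(P_i,P)-h\big)_+\le\Lambda.\tag{2}$$
This allows drift of size $h$ together with $\Lambda/2$ arbitrary observations. Subintervals of a stable interval are stable.

**Anchored Bayesian Revision**

We use *model* for a distribution on $\Theta$, and *weights* for a distribution over models. Priors and comparators are regarded as weights on point-mass models. For weights $w$ and $r$, let $\bar w=\int f\,w(df)$ be the averaged model. Let $w\oplus r$ be the law of $(f+g)/2$ for independent $f\sim w$ and $g\sim r$. For an interval $I$, define
$$L_I(w)=\sum_{i\in I}\mathrm E_{w}\lambda_f(\omega_i),\qquad D_I(w,r)=\sum_{i\in I}\mathrm E_{w\otimes r}\big(\lambda_f(\omega_i)-\lambda_g(\omega_i)\big)^2 .$$
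A model $f$ used as an argument stands for the point mass $\delta_f$. The posterior of $\mu$ on $I$ at temperature $\gamma$ is proportional to $e^{-L_I(f)/\gamma}\mu(df)$. Its *mix loss* is
$$M^\gamma_I(\mu)=-\gamma\log\int e^{-L_I(f)/\gamma}\mu(df).$$
We set
$$\beta=10^6,\qquad\kappa=10\beta\Lambda,\qquad\alpha=e^{-\kappa/\beta},\qquad\tilde\pi_v=\frac1{v+1}\sum_{u=0}^v\pi_u .$$

AnchorBLR runs in episodes, the first starting at $s=0$. An episode starting at time $s$ has four components.

*1. The anchor.* Let $J\ge-1$ be the largest integer with $2^{J+1}-1\le s$. For $0\le j\le J$, put $v_j=s-2^{j+1}+1$ and $B_j=(v_j,v_j+2^j]$. These adjacent blocks halve in length as they approach $s$. Set $r_{J+1}=\theta_{\rm init}$. For $j=J,\dots,0$, let $\hat w$ minimize
$$F(w)=L_{B_j}(w)-\tfrac1{20}D_{B_j}(w,w)+\beta\,\mathrm{KL}(w\|\mu),\qquad \mu=\tfrac12\tilde\pi_{v_j}+\tfrac12\mathrm{Unif}(r_{j+1},\dots,r_{J+1}).\tag{3}$$
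Accept $r_j=\bar{\hat w}$ if $F(\hat w)\le F(r_{j+1})-\kappa$, and otherwise keep $r_j=r_{j+1}$. The anchor is $a_s=r_0$.

*2. The incumbent.* Let $w^{\rm old}$ be the final incumbent weights of the previous episode, or $\pi_0$ if $s=0$. Put
$$\mu_s=\tfrac12(w^{\rm old}+\tilde\pi_s),\qquad w_s=(1-\alpha)\delta_{a_s}+\alpha\mu_s .$$
Let $w_t$ be the posterior of $w_s$ on $(s,t]$ at temperature $\beta$, and write $M_{v,t}=M^\beta_{(v,t]}(w_v)$.

*3. The challengers.* At each time $u\ge s$, start a challenger with prior $\nu_{u,u}=w_u\oplus\rho_u$, where $\rho_u=\frac12(w_u+\tilde\pi_u)$. Let $\nu_{u,t}$ be its posterior on $(u,t]$ at temperature $\beta/4$. Its gain over the incumbent is
$$G_{u,t}=M_{u,t}-M^{\beta/4}_{(u,t]}(\nu_{u,u}).$$

*4. Deployment.* After observing $\omega_t$, end the episode if $\max_uG_{u,t}\ge6\kappa$, and start a new one with $s=t$. Then, using the current episode, deploy the model $p_{t+1}$ obtained by averaging the weights
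$$\frac1{Z_t}\Big[w_t+\sum_{s\le u<t}e^{G_{u,t}/2-\kappa}\,(w_t\oplus\nu_{u,t})\Big],\qquad Z_t=1+\sum_{s\le u<t}e^{G_{u,t}/2-\kappa}.\tag{4}$$

The design rests on a dichotomy. While no challenger has gained much, the *current* incumbent is certified on every stable window ending now within the episode. Once a challenger has gained much, (4) has collected enough of that gain to pay for a return to the anchor.

Several ingredients are borrowed. Objective (3) is a form of Q-aggregation [11,12], and the use of midpoints follows [9,10]. Favoring a baseline in the prior is familiar from [18], monitoring gains from every start time from [6,7,19], and accepting only clear improvements from [20]. The new part is the dichotomy and the proof that it protects every deployed model.

## RESULTS

**Theoretical Results**

Under Assumption A, AnchorBLR has all four guarantees below, where $C$ is an absolute constant. The Appendix contains the theorems and proofs.

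For every data sequence, all $0\le v<t\le T$ and all $Q$ (Theorem 3),
$$\sum_{i\le t}\big[\ell(p_i,\omega_i)-\ell(\theta_{\rm init},\omega_i)\big]\le AT^{-4},\tag{5}$$
$$\sum_{v<i\le t}\big[\ell(p_i,\omega_i)-\mathrm E_Q\ell(\theta,\omega_i)\big]\le CA\big(\mathcal C_v(Q)+\Lambda\big).\tag{6}$$

With probability at least $1-\delta$, simultaneously for all $1\le n\le t<T$ and all $P,h,Q$ (Theorem 6),
$$\mathcal R_P(p_{t+1})\le\mathrm E_Q\mathcal R_P(\theta)+CA\Big(\frac{\mathcal C_{t-n}(Q)+\Lambda}{n}+h\Big)\quad\text{if $(t-n,t]$ is $(P,h)$-stable},\tag{7}$$
$$\mathcal R_P(p_{t+1})\le\mathcal R_P(\theta_{\rm init})+AT^{-4}\quad\text{if $(0,t]$ is $(P,0)$-stable}.\tag{8}$$

Inequality (7) is the main result. It assumes nothing about the data before the window, and the comparator's risk enters with coefficient one. It holds for all $P$ at once, so it also covers transport of the deployed model to a nearby population.

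Table 1 specializes the bounds to logistic revision.

*Table 1. Bounds for AnchorBLR under log loss with $d$ features in $[-1,1]$, up to absolute constants (Corollary 7). Here $\Gamma(\theta)=k\log(dBT)+\log(T/\delta)$, where $\theta-\theta_{\rm init}$ has $k$ nonzero coordinates and $B=\max(1,\|\theta-\theta_{\rm init}\|_\infty)$. The oracle uses $\theta_{\tau_j}$ from update time $\tau_j$ onward. The pointwise rows hold with probability $1-\delta$.*

| | Type I regret | Type II regret |
|---|---|---|
| Cumulative, any sequence | $1/T$ | $\log T\sum_j\Gamma(\theta_{\tau_j})$ |
| Pointwise, last $n$ times $(P,h)$-stable | $\log T\,[\log(T/\delta)/n+h]$ | $\log T\,[\Gamma(\theta)/n+h]$ |
| Pointwise, IID through time $t$ | $1/T^2$ | $\log T\cdot\Gamma(\theta)/t$ |

The bounds in [1] grow linearly in $d$. Here the Type I bounds do not involve $d$, and the Type II bounds adapt to sparsity. Drift enters through the *squared* Hellinger distance even under misspecification. For example, suppose $H(P_i,P_{i+1})\le\varepsilon$ for all $i$. Taking $P=P_{t+1}$ and $h=(n\varepsilon)^2$ and optimizing over $n$ gives pointwise Type II regret of order $\log T\,[(\Gamma\varepsilon)^{2/3}+\Gamma/t]$.

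Data-dependent priors cover black-box refitting. If $\pi_v$ puts mass $1/2$ on a model in $\Theta$ refitted at time $v$, then (7) compares $p_{t+1}$ with every refit frozen before the window began, at cost $O(A(\Lambda/n+h))$. The complexity of the black box plays no role.

**Limits of BLR and of Any Reviser**

Exact BLR can violate (7) and (8) in the simplest case, an intercept update on IID data. For each large $n$ there is a population on which, with probability at least $0.8$, its pointwise Type I regret after $n$ observations is at least of order $(\log n)/\sqrt n$. With more extreme scores it is bounded away from zero (Proposition 8). Its cumulative Type I regret is nevertheless logarithmic [1,4].

None of the three terms in (7) can be reduced in order. For a uniform prior on $M$ rules, the complexity term is $(\log M)/n$, the minimax rate of aggregation [21]. Proposition 9 shows that the terms $\log(T/\delta)/n$ and $h$ are needed by every deterministic reviser.

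## DISCUSSION

The restriction to averages in [1] is a real limitation of BLR, but it is not a necessary price of worst-case protection. One reviser can withstand arbitrary sequences and, whenever the data settle, deploy a model nearly as good as the best comparator. It need not be told when they settled.

The result has limitations. The constants were chosen for short proofs and are too large for clinical sample sizes, and we report no experiments. Finitely supported priors require only finite sums and finite-dimensional convex programs, but we have no implementation for logistic revision that is polynomial in $d$. Under log loss, truncation costs a factor $\log T$ that exact Bayesian updating avoids in its cumulative bounds. Unlike the MarBLR bound, (6) does not improve when the oracle's jumps are small. Finally, we assume that each outcome is observed promptly and without error.

## CONCLUSION

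For bounded mixable losses, online model revision can have logarithmic regret on every interval of every sequence together with fast-rate, high-probability risk bounds for every model deployed after a stable window.

# Appendix

## A. Notation and assumptions

Assumption A is in force. All spaces are standard Borel, and the loss is jointly measurable. The minimizer in (3) exists and is unique: $F$ is strictly convex where finite, and its sublevel sets are weakly compact sets of densities in $L^1(\mu)$.

By (1), it suffices to prove (5)–(8) with $\lambda$ in place of $\ell$ and $A=1$. For a population $P$, write
$$R(w)=\mathrm E_P\mathrm E_w\lambda_f,\qquad D(w,r)=\mathrm E_P\mathrm E_{w\otimes r}(\lambda_f-\lambda_g)^2 .$$
Put $K=10^4$, so that $\beta=100K$ and $K\Lambda=\kappa/1000$. Note that $\Lambda>8$. The absolute constant $C$ may change between lines. We may assume that comparators have finite complexity. For $v\le u<T$,
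$$\mathrm{KL}(Q\|\tilde\pi_u)\le\mathcal C_v(Q)+\log T.\tag{9}$$

## B. Useful results

The midpoint of models $f$ and $g$ has loss $\frac12(\lambda_f+\lambda_g)-\log\cosh\frac{\lambda_f-\lambda_g}2$. Since $\log\cosh(x/2)\ge x^2/10$ for $|x|\le1$,
$$L_I(w\oplus r)\le\frac{L_I(w)+L_I(r)}2-\frac{D_I(w,r)}{10},\qquad R(w\oplus r)\le\frac{R(w)+R(r)}2-\frac{D(w,r)}{10}.\tag{10}$$
Jensen's inequality gives $R(\bar w)\le R(w)$. Because $w$ and $w\oplus w$ have the same averaged model,
$$R(\bar w)\le R(w)-D(w,w)/10.\tag{11}$$

If $\mu'$ is the posterior of $\mu$ on $I$ at temperature $\gamma$, then for all $w$,
$$L_I(w)+\gamma\,\mathrm{KL}(w\|\mu)=M_I^\gamma(\mu)+\gamma\,\mathrm{KL}(w\|\mu').\tag{12}$$
Mix losses add over consecutive intervals when the prior is updated. For $\gamma\ge1$, Jensen's inequality gives $\lambda_{\bar\mu}(\omega_i)\le M^\gamma_{\{i\}}(\mu)\le1$. Hence a gain changes by at most one per step, and $G_{u,t}\le6\kappa+1$ throughout an episode, including at its end.

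**Lemma 1 (Certificate).** *Let $I=(v,t]$ lie in one episode. Suppose that $L_I(w)+\beta\,\mathrm{KL}(w\|w_v)\le M_{v,t}+y$. Then for all weights $r$,*
$$\tfrac15D_I(w,r)+\tfrac\beta2\mathrm{KL}(w\|w_v)\le L_I(r)-M_{v,t}+y+\tfrac\beta2\mathrm{KL}(r\|\rho_v)+12\kappa+2 .$$
*The hypothesis holds with equality for $w=w_t$ and $y=0$.*

*Proof.* Apply (12) to the challenger started at $v$, with the weights $w\oplus r$. By $G_{v,t}\le6\kappa+1$, data processing and (10),
$$M_{v,t}-6\kappa-1\le\frac{L_I(w)+L_I(r)}2-\frac{D_I(w,r)}{10}+\frac\beta4\big[\mathrm{KL}(w\|w_v)+\mathrm{KL}(r\|\rho_v)\big].$$
Multiply by two and substitute the assumed bound on $L_I(w)$. The last claim follows from (12). ∎

For $0\le v<T$, let $\mathcal P_v$ be the following list of weights:

- $\tilde\pi_v$;
- $w_v$ and all $\nu_{u,v}$, from the episode containing observation $v+1$;
- every prior in (3) whose block has left endpoint $v$, where the anchor construction is carried out for every $s<T$, whether or not an episode starts there.

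The list has at most $3T$ entries, and each is determined by the past at time $v$. The next lemma combines a PAC-Bayesian martingale argument, as in [22], with a standard Hellinger change of measure.

**Lemma 2 (Concentration).** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds. For all $P,h$, all $(P,h)$-stable intervals $I=(v,t]$ of length $n$, all $\mu,\mu'\in\mathcal P_v$ and all weights $w,r$,*
$$\begin{aligned}&\big|L_I(w)-L_I(r)-n(R(w)-R(r))\big|+\big|D_I(w,r)-nD(w,r)\big|\\&\qquad\le\tfrac1{100}\min\{D_I(w,r),nD(w,r)\}+K\big[\mathrm{KL}(w\|\mu)+\mathrm{KL}(r\|\mu')+\Lambda+nh\big].\end{aligned}$$

*Proof.* Put $\eta=1/606$. For models $f,g$, let $\Delta=\lambda_f-\lambda_g$, and let $\xi$ be one of $\pm\Delta,\pm\Delta^2$. Then $|\xi|\le1$ and $\xi^2\le\Delta^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the variable
$$\iint\exp\Big(\sum_{i\in I}\big[\eta\xi(\omega_i)-\eta\mathrm E_{P_i}\xi-\eta^2\mathrm E_{P_i}\Delta^2\big]\Big)\mu(df)\mu'(dg)$$
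has expectation at most one given the past at time $v$. There are at most $36T^4$ such variables. Let $\mathcal E$ be the event that none exceeds $e^\Lambda$. Markov's inequality gives $\Pr(\mathcal E)\ge1-\delta$.

Write $k=\mathrm{KL}(w\|\mu)+\mathrm{KL}(r\|\mu')$. On $\mathcal E$, the Donsker–Varadhan inequality gives, for all $w,r$,
$$\mathrm E_{w\otimes r}\sum_{i\in I}\big[\xi(\omega_i)-\mathrm E_{P_i}\xi\big]\le\eta\,\mathrm E_{w\otimes r}\sum_{i\in I}\mathrm E_{P_i}\Delta^2+\frac{k+\Lambda}\eta.\tag{13}$$

The rest of the argument is deterministic. Let $q_i,q$ be densities of $P_i,P$, and let $H_i=H(P_i,P)$. With $e_i=\sqrt{q_i}-\sqrt q$, we have $q_i-q=2e_i\sqrt q+e_i^2$. By Cauchy–Schwarz, for any $\zeta\in(0,1]$,
$$|\mathrm E_{P_i}\xi-\mathrm E_P\xi|\le2H_i\sqrt{\mathrm E_P\Delta^2}+H_i^2\le\zeta\,\mathrm E_P\Delta^2+2H_i^2/\zeta .$$
Use this with $\zeta=\eta$ on the left of (13), and with $\zeta=1$ and $\xi=\Delta^2$ on the right. Stability gives $\sum_IH_i^2\le\Lambda+nh$. With $b=k+\Lambda+nh$, we obtain
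$$\mathrm E_{w\otimes r}\sum_{i\in I}\big[\xi(\omega_i)-\mathrm E_P\xi\big]\le3\eta\,nD(w,r)+5b/\eta .$$
So the left side $Y$ of the lemma satisfies $Y\le6\eta\,nD+10b/\eta$. Also $nD\le\min\{D_I,nD\}+Y$. Solving for $Y$ proves the claim, because $6\eta/(1-6\eta)=1/100$ and $10/(\eta(1-6\eta))\le K$. ∎

## C. Cumulative Type I and II regret results

**Theorem 3.** *Under Assumption A, AnchorBLR satisfies (5) and (6) on every data sequence.*

*Proof.* Write $L_I(p)=\sum_{i\in I}\lambda_{p_i}(\omega_i)$.

*One episode.* On $\omega_{t+1}$, the averaged model of $w_t$ has loss at most $m=M_{t,t+1}$. The averaged model of $w_t\oplus\nu_{u,t}$ is the midpoint of $\bar w_t$ and $\bar\nu_{u,t}$, so its loss is at most $m-(G_{u,t+1}-G_{u,t})/2$. Since $e^{-\lambda_f}$ is linear in $f$,
$$e^{-\lambda_{p_{t+1}}(\omega_{t+1})}\ge e^{-m}\,\frac{Z_{t+1}-e^{G_{t,t+1}/2-\kappa}}{Z_t}\ge\frac{e^{-m}Z_{t+1}}{(1+2e^{-\kappa})Z_t}.$$
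Therefore, for $(v,t]$ within one episode,
$$L_{(v,t]}(p)\le M_{v,t}+\log Z_v-\log Z_t+2(t-v)e^{-\kappa}.\tag{14}$$
Here $Z=1$ at the start of an episode, $0\le\log Z\le3\kappa$ before its end, and $\log Z\ge2\kappa$ at its end.

*Several episodes.* By (12), an episode starting at $s$ has
$$M_{s,t}=L_{(s,t]}(Q)+\beta\,\mathrm{KL}(Q\|w_s)-\beta\,\mathrm{KL}(Q\|w_t).$$
Since $w_s\ge\frac\alpha2(w^{\rm old}+\tilde\pi_s)$,
$$\beta\,\mathrm{KL}(Q\|w_s)\le\kappa+\beta\log2+\beta\min\{\mathrm{KL}(Q\|w^{\rm old}),\mathrm{KL}(Q\|\tilde\pi_s)\}.\tag{15}$$
A restart thus raises the divergence term by at most $2\kappa$. The episode just completed contributes $-\log Z\le-2\kappa$ to (14), which pays for this. Summing from an episode start $s$ to any later time $t$ gives
$$L_{(s,t]}(p)-L_{(s,t]}(Q)\le\beta\,\mathrm{KL}(Q\|w_s)+2(t-s)e^{-\kappa}.\tag{16}$$

*Type I.* Take $Q=\delta_{\theta_{\rm init}}$, and set aside the terms in $e^{-\kappa}$, which total at most $2Te^{-\kappa}$. Since $a_0=\theta_{\rm init}$, we have $\mathrm{KL}(Q\|w_0)\le2\alpha$. The regret is therefore at most $2\alpha\beta$ during the first episode, and at most $2\alpha\beta-2\kappa$ at its end. By (9), (15) and (16), all later episodes together add at most $\kappa+\beta\log(4T)\le2\kappa$. Finally, $2\alpha\beta+2Te^{-\kappa}\le T^{-4}$.

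*Type II.* Let $(v,t']$ be the part of $(v,t]$ in the episode containing $v+1$. Apply (14), and then Lemma 1 with $w=w_{t'}$ and $r=Q$. The regret on this part is at most $\frac\beta2\mathrm{KL}(Q\|\rho_v)+15\kappa+3$. Bound the remainder by (15) and (16), and use (9) in both bounds. ∎

## D. Pointwise Type I and II regret results

We work on the event $\mathcal E$ and fix $P$ and $h$. "Stable" means $(P,h)$-stable. We first analyze the anchor.

**Lemma 4 (Anchor).** *If $1\le n\le s$ and $(s-n,s]$ is stable, then for all $Q$,*
$$R(a_s)\le R(Q)+C\big[(\mathcal C_{s-n}(Q)+\Lambda)/n+h\big].$$
*If $(0,s]$ is $(P,0)$-stable, then $R(a_s)\le R(\theta_{\rm init})$.*

*Proof.* Consider a stable block $B=B_j$, of length $m=2^j$ and with prior $\mu$. Let $(w,y)=(\hat w,0)$ if the update is accepted, and $(w,y)=(\delta_{r_{j+1}},\kappa)$ otherwise. In both cases $r_j=\bar w$ and $F(w)\le\min F+y$. For any weights $r$, put
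$$S(r)=L_B(w)-L_B(r)-\tfrac3{40}D_B(w,w)+\beta\,\mathrm{KL}(w\|\mu).$$
Compare $w$ with the mixture $(w+r)/2$. Convexity of $\mathrm{KL}$ and bilinearity of $D_B$ give
$$2F(w)\le L_B(w)+L_B(r)-\tfrac1{40}D_B(w,w)-\tfrac1{20}D_B(w,r)+\beta\,\mathrm{KL}(w\|\mu)+\beta\,\mathrm{KL}(r\|\mu)+2y,$$
which rearranges to
$$S(r)+\tfrac1{20}D_B(w,r)\le\beta\,\mathrm{KL}(r\|\mu)+2y.\tag{17}$$
By (11), and Lemma 2 for the pairs $(w,r)$ and $(w,w)$,
$$m[R(r_j)-R(r)]\le S(r)+\tfrac1{40}D_B(w,r)+K\,\mathrm{KL}(r\|\mu)+2K(\Lambda+mh).\tag{18}$$
Here we used $0.99/10\ge3/40$ and $1.2K\le\beta$. Combining (17) and (18),
$$R(r_j)\le R(r)+\frac{2\beta\,\mathrm{KL}(r\|\mu)+3\kappa}{2^j}+2Kh.\tag{19}$$

Next, suppose the update is accepted, and take $r=\delta_{r_{j+1}}$. Then $\mathrm{KL}(r\|\mu)\le\log(2T)\le\Lambda$, and acceptance implies $S(r)\le\beta\Lambda-\kappa$. Averaging this with (17) gives $S(r)+D_B(w,r)/40\le-4\beta\Lambda$. By (18),
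$$R(r_j)\le R(r_{j+1})\qquad\text{whenever }2^jh\le\Lambda.\tag{20}$$
This is trivial for a rejected update. The second claim follows by taking $h=0$.

For the first claim we may assume $h<1$. Let $k$ be the largest index with $B_k\subseteq(s-n,s]$, so that $2^k>n/4$. By (9) and (19), $r_k$ satisfies the claimed bound. Let $i\le k$ be the largest index with $2^ih\le\Lambda$. By (20), $R(a_s)\le R(r_i)$, which finishes the proof if $i=k$. If $i<k$, then $\Lambda/2^i<2h$, and the prior of block $i$ gives $r_k$ mass at least $1/(2T)$. So (19) yields $R(r_i)\le R(r_k)+Ch$. ∎

We now control the components of (4). Parts (ii) and (iii) allow a short episode or a young challenger to inherit the accuracy of a much longer window.

**Lemma 5 (Incumbent and challengers).** *Let $I=(v,t]$ be a stable interval of length $n\ge1$ within an episode starting at $s$.*

*(i) For all $Q$, $\;R(w_t)\le R(Q)+C[(\mathcal C_v(Q)+\Lambda)/n+h]$.*

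*(ii) If $v=s$, then $R(w_t)\le R(a_s)+Kh+2e^{-\Lambda}$.*

*(iii) For $s\le u\le v$,*
$$R(w_t\oplus\nu_{u,t})\le\frac{R(w_t)+R(w_v)}2+\frac{\kappa-G_{u,t}+G_{u,v}}{2n}+Kh .$$

*Proof.* (i) Apply Lemma 1 with $w=w_t$ and $r=Q$, and substitute $M_{v,t}=L_I(w_t)+\beta\,\mathrm{KL}(w_t\|w_v)$. This gives
$$L_I(w_t)-L_I(Q)+\tfrac15D_I(w_t,Q)+\tfrac{3\beta}2\mathrm{KL}(w_t\|w_v)\le\tfrac\beta2\mathrm{KL}(Q\|\rho_v)+12\kappa+2 .$$
Now use Lemma 2 with priors $w_v$ and $\tilde\pi_v$. Its terms in $D_I$ and $\mathrm{KL}(w_t\|w_v)$ are absorbed by the left side, and (9) bounds the rest.

(ii) Let $w^\circ$ and $M^\circ$ be the posterior and mix loss of $\mu_s$ on $I$ at temperature $\beta$. Put $X=L_I(a_s)-M^\circ$. Then
$$w_t=(1-\varphi)\delta_{a_s}+\varphi w^\circ,\qquad\frac\varphi{1-\varphi}=\frac{\alpha}{1-\alpha}e^{X/\beta}.$$
If $X\le0.9\kappa$, then $\varphi\le2e^{-\Lambda}$, and the claim follows because risks lie in $[0,1]$.

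Suppose $X>0.9\kappa$. Then $M_{s,t}\ge\min\{L_I(a_s),M^\circ\}=M^\circ$. Since $w_s\ge\alpha\mu_s$, the hypothesis of Lemma 1 holds for $w^\circ$ with $y=\kappa$. Take $r=\delta_{a_s}$, for which $\mathrm{KL}(r\|\rho_s)\le\log4$, and divide by 20:
$$\tfrac1{100}D_I(w^\circ,a_s)+2K\,\mathrm{KL}(w^\circ\|w_s)\le(X+14\kappa)/20 .$$
Also $L_I(w^\circ)-L_I(a_s)\le-X$. Lemma 2, with both priors equal to $w_s$, now gives
$$n[R(w^\circ)-R(a_s)]\le-0.95X+0.7\kappa+2K\Lambda+Knh\le Knh .$$

(iii) Write $\nu=\nu_{u,t}$, $g=G_{u,t}-G_{u,v}$ and $X=L_I(w_v)-M_{v,t}$. By (12), we have $X\ge0$ and
$$L_I(\nu)-L_I(w_v)+\tfrac\beta4\mathrm{KL}(\nu\|\nu_{u,v})=-g-X .$$
Lemma 1 with $w=w_t$ and $r=w_v$, divided by 20, gives
$$\tfrac1{100}D_I(w_t,w_v)+2K\,\mathrm{KL}(w_t\|w_v)\le(X+13\kappa)/20 .$$
Apply Lemma 2 to $(\nu,w_t)$ with priors $(\nu_{u,v},w_v)$, and to $(w_t,w_v)$ with priors $(w_v,w_v)$. Adding the results and using the last two displays,
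$$\begin{aligned}n[R(\nu)-R(w_v)]&\le-g-0.95X+0.65\kappa+\tfrac n{100}D(\nu,w_t)+2K(\Lambda+nh)\\&\le\kappa-g+\tfrac n{100}D(\nu,w_t)+2Knh .\end{aligned}$$
Substitute this into (10). The midpoint gain $D(\nu,w_t)/10$ absorbs the remaining term in $D$. ∎

**Theorem 6.** *Under Assumption A, for every data-generating process, AnchorBLR satisfies (7) and (8) with probability at least $1-\delta$, simultaneously for all $1\le n\le t<T$ and all $P,h,Q$.*

*Proof.* Work on $\mathcal E$. Let $s\le t$ be the start of the episode that deploys $p_{t+1}$. Call challenger $u<t$ *active* if $G_{u,t}\ge\kappa$. The inactive challengers have total weight at most $Te^{-\kappa/2}\le e^{-\Lambda}$ in (4). Hence
$$R(p_{t+1})\le\max\Big\{R(w_t),\ \max_{u\text{ active}}R(w_t\oplus\nu_{u,t})\Big\}+e^{-\Lambda}.\tag{21}$$

*Comparison with the anchor.* Suppose $(s,t]$ is stable. By Lemma 5(ii), $R(w_v)\le R(a_s)+Kh+2e^{-\Lambda}$ for all $s\le v\le t$. For $v=s$ this follows from $\alpha\le e^{-\Lambda}$. Apply Lemma 5(iii) with $v=u$ to each active challenger. The middle term is nonpositive, so
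$$R(p_{t+1})\le R(a_s)+2Kh+3e^{-\Lambda}.\tag{22}$$
With $h=0$, this and Lemma 4 prove (8), since $3e^{-\Lambda}\le T^{-4}$.

For (7), let $(t-n,t]$ be stable. We may assume $n\ge4$, since otherwise the bound is trivial.

*Case 1: $t-s\le n/2$.* Then (22) applies. The interval $(t-n,s]$ is stable and has length at least $n/2$, so Lemma 4 gives (7).

*Case 2: $t-s>n/2$.* Put $m=\min\{n,t-s\}$ and $t_0=t-\lfloor m/2\rfloor$. For $t_0\le v\le t$, the interval $(t-m,v]$ is stable, lies in the episode, and has length at least $n/4$. By Lemma 5(i),
$$R(w_v)\le R(Q)+C\big[(\mathcal C_{t-n}(Q)+\Lambda)/n+h\big]\qquad(t_0\le v\le t).$$
For an active $u\ge t_0$, apply Lemma 5(iii) with $v=u$, so that the middle term is nonpositive. For an active $u<t_0$, apply it with $v=t_0$. Since $G_{u,t_0}<6\kappa$ and $t-t_0\ge n/6$, the middle term is at most $18\kappa/n$. Substituting into (21) proves (7). ∎

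## E. Logistic revision

Let $\omega=(z,y)$, where $z\in[-1,1]^d$ is the basis expansion of the underlying model's score and the patient variables, as in [1]. Rule $\theta$ predicts $\sigma(\theta^\top z)$, with $\sigma$ the logistic function. Run AnchorBLR with these probabilities truncated to $[T^{-2},1-T^{-2}]$. Use a fixed prior $\pi$ under which the coordinates of $\theta-\theta_{\rm init}$ are independent, equal to zero with probability $1-1/(2d)$, and standard Cauchy otherwise.

**Corollary 7.** *This procedure satisfies the bounds in Table 1 against the untruncated logistic models.*

*Proof.* The prior gives $\theta_{\rm init}$ mass at least $1/2$, and Assumption A holds with $A=2\log T$. Truncation raises a comparator's loss by at most $2T^{-2}$ per observation.

Given $\theta$, let $Q$ perturb each of its $k$ revised coordinates independently and uniformly by at most $1/(dT)$. Comparing densities gives $\mathrm{KL}(Q\|\pi)\le\log2+Ck\log(dBT)$. The logistic loss is 1-Lipschitz in the logit, so the perturbation costs at most $1/T$ per observation. Now apply (5), (7) and (8), and apply (6) between consecutive update times. ∎

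## F. Lower bounds

Consider exact BLR for an intercept update. It predicts the posterior mean of $\sigma(z+\theta)$, where $z\in\mathbb R$ is the locked model's logit and the prior is $\theta\sim N(0,1)$. The next result is in the spirit of Audibert's example for finite classes [9].

**Proposition 8.** *Let $n$ be sufficiently large and $2\log n\le b\le\sqrt n/100$. There is a population with $|z|\le b$ for which $\theta=0$ is the best intercept and the following holds. With probability at least $0.8$, after $n$ IID observations, the log-loss risk of BLR exceeds that of the locked model by at least $b/(500\sqrt n)$.*

*Proof.* Put $N=\sqrt n/100$ and $q=N/n$. With probability $q$, let $z=0$ and let $y$ be a fair coin. Otherwise let $z=\pm b$ with equal probability, and let $y=\mathbf 1\{z>0\}$ with probability $9/10$. The risk is convex and even in $\theta$, so $\theta=0$ is optimal.

Let $n_+,n_-,n_0$ count the three values of $z$, and put $\psi(x)=\log(1+e^x)$. Up to a constant, the negative log posterior is
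$$U(\theta)=\tfrac12\theta^2+n_+\psi(-b-\theta)+n_-\psi(\theta-b)+n_0\log\cosh(\theta/2)-S\theta .$$
Here $S$ adds $1$ for each $(z,y)=(-b,1)$, $-1$ for each $(b,0)$, and $y-\frac12$ for each $z=0$. By the central limit theorem, $S/\sqrt n$ tends in law to $N(0,1/10)$. So for large $n$, with probability at least $0.8$,
$$4N\le|S|\le n/10,\qquad n_0\le2N,\qquad n_\pm\ge n/4 .$$
By symmetry, assume $S>0$. Then $U'(b/2)\le N/2+1+N-4N<0$ and $U'(b)\ge n/8-n/10-1>0$. The mode $\hat\theta$ therefore lies in $(b/2,b)$. The equation $U'(\hat\theta)=0$ gives $n_-\sigma(\hat\theta-b)\ge2N$, so $c:=U''(\hat\theta)\ge N$.

We have $|U'''|\le U''$, as usual for the logistic loss [23]. Hence $ce^{-|x|}\le U''(\hat\theta+x)\le ce^{|x|}$. Integrating twice, $U(\hat\theta+x)-U(\hat\theta)$ is at least $c\min\{x^2,|x|\}/3$ for all $x$, and at most $cx^2$ for $|x|\le1$. The posterior therefore satisfies
$$\mathrm E\cosh(\theta-\hat\theta)-1\le\frac{\int(\cosh x-1)e^{-c\min\{x^2,|x|\}/3}dx}{\int_{-1}^1e^{-cx^2}dx}=O(1/N).$$
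It follows that $\mathrm Ee^{\theta}\,\mathrm Ee^{-\theta}\le1+O(1/N)$ and $\mathrm Ee^{-\theta}\le4e^{-b/2}$.

Keep only the losses at $(b,0)$, $(-b,1)$ and $(0,0)$, and use $\sigma(x)\le e^x$. The risk of BLR is at least
$$(1-q)\,b/10-O(1/N)+\tfrac q2(b/2-\log4).$$
The risk of the locked model is at most $(1-q)b/10+e^{-b}+q\log2$. The difference is at least $b/(400\sqrt n)-O(n^{-1/2})$, which proves the claim because $b\ge2\log n$. ∎

**Proposition 9.** *Consider the Brier score without covariates and a deterministic reviser.*

*(i) Let the comparators be the constants $1/3$ and $1$, and let $\delta\le1/2$. Suppose that for every data-generating process, with probability $1-\delta$, the excess risk of $p_{t+1}$ on $P$ is at most $c/n$ for all $n\le t<T$ such that $P_i=P$ throughout $(t-n,t]$. Then $4c+1\ge\min\{T/20,\ \log_5(T/(4\delta))\}$.*

*(ii) Let the comparators be $1/3$ and $1/3+\varepsilon$, with $0<\varepsilon\le1/3$. Every prediction has excess risk at least $\varepsilon^2/4$ on one of the two corresponding Bernoulli populations. Their squared Hellinger distance is of order $\varepsilon^2$, so $h$ cannot be replaced by $o(h)$ in (7).*

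*Proof.* (i) Put $m=\lfloor4c\rfloor+1$, and suppose $T\ge20m$. On a deterministic stream the guarantee holds surely. So after any history ending in $m$ ones, the prediction exceeds $1/2$.

On an IID Bernoulli$(1/3)$ stream, such a prediction has excess risk above $1/36$. This violates the guarantee with $n=t$ at any time $t\ge9m$. There are at least $T/(2m)$ disjoint blocks of length $m$ ending at such times, and each consists of ones with probability $3^{-m}$, independently. Hence $3^{-m}T/(2m)\le-\log(1-\delta)\le2\delta$. Since $m3^m\le5^m$, the claim follows.

(ii) The excess risk is the squared distance to the population mean, and every prediction is at least $\varepsilon/2$ from one of the two means. On an IID stream from the first population, (7) applies to both populations, with $h=0$ and $h=O(\varepsilon^2)$ respectively. Let $n=t=T-1$ tend to infinity. ∎
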